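\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\title{Exchangeable Outcomes in Analogical Inductive Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huttegger's analogical inductive logic predicts the outcome of a trial given its type, and leaves the probabilities of the types open. We ask whether they can be chosen so that the outcomes are exchangeable. They can, for all values of the parameters and with every finite sequence of types remaining possible. The de Finetti priors we obtain are given by a Lotka--Volterra equation. We also characterize all choices that keep the outcomes exchangeable however finely they are classified. Such choices constrain the frequencies of the types. With two types and analogy parameters $0<\beta,\gamma<1$, if both types occur at all, then their long-run ratio is almost surely $\beta(1-\gamma):\gamma(1-\beta)$.
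\end{abstract}

\section{Introduction}

Exchangeability connects Carnap's inductive logic to the idea of chance. By de Finetti's theorem, an agent with exchangeable beliefs reasons as if she were learning the unknown chances of independent trials. Huttegger \cite{H2016,H2019} has argued that lasting analogical influence calls for a weaker symmetry, and has derived an inductive logic from one. In his logic the order of observations matters, and the connection to chances seems to be lost. But the logic only predicts the outcome of a trial whose type is given. It says nothing about which types to expect. The question I take up is whether this freedom can be used to make the outcomes exchangeable after all.

I describe the logic in \S\ref{logic}, and state the problem and its relation to earlier work in \S\ref{problem}. In \S\ref{char} I characterize the laws for types under which the outcomes are exchangeable however finely they are classified. If the types have linearly independent initial predictions, a single classification is enough, apart from countably many values of the overall prior weight. In \S\ref{rep} I show that such laws always exist, even if every finite sequence of types is required to have positive probability. I also determine which laws meeting this requirement give back Carnap's basic system in every classification. Finally, \S\ref{freq} shows that under the laws of \S\ref{char} the analogy parameters constrain how often each type occurs.

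\section{Huttegger's Logic}\label{logic}

Trial $n$ has an outcome $X_n\in\{1,\dots,d\}$, where $d\ge2$, and a type $Y_n\in\{1,\dots,m\}$. Write $\bX_n$ and $\bY_n$ for the first $n$ outcomes and types. Among the first $n$ trials, let $n_{it}$ be the number with outcome $i$ and type $t$, and put $n_i=\sum_t n_{it}$ and $N_t=\sum_i n_{it}$. The analogical logic is the rule
\begin{equation}\label{rule}
\PP[X_{n+1}=i\mid \bX_n,\bY_n,Y_{n+1}=s]
=\frac{\alpha_{is}+\sum_t\beta_{st}n_{it}}{\alpha_s+\sum_t\beta_{st}N_t}.
\end{equation}
The prior weights $\alpha_{is}$ are positive, and $\alpha_s=\sum_i\alpha_{is}$. The analogy matrix $B=(\beta_{st})$ is nonnegative, with $\beta_{ss}=1$. Its largest entry is denoted by $b$. For two types I follow \cite{H2016} and write $\beta=\beta_{12}$ and $\gamma=\beta_{21}$.

For $d\ge 3$, Huttegger derives \eqref{rule} from a sufficientness postulate, some auxiliary assumptions, and a symmetry called \emph{generalized partial exchangeability}. This symmetry lets us interchange the outcomes of two consecutive trials of the same type. It also lets us replace the outcomes $i,k,j$ of three consecutive trials of types $s,t,s$ by $j,k,i$, provided that $k\ne i,j$.

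It will be convenient to write \eqref{rule} as a product. For a vector of counts $N$, let
$$
a_{is}(N)=\alpha_{is}+\sum_t\beta_{st}N_t,\qquad
a_s(N)=\alpha_s+\sum_t\beta_{st}N_t .
$$
A \emph{word} is a finite sequence of types $y=y_1\cdots y_n$. Its vector of counts is $N(y)$, and $N(n)$ abbreviates $N(\bY_n)$. Put
$$
W(y)=\prod_{k=1}^n a_{y_k}\bigl(N(y_1\cdots y_{k-1})\bigr),\qquad
W_i(y)=\prod_{k=1}^n a_{iy_k}\bigl(N(y_1\cdots y_{k-1})\bigr).
$$
Given outcomes $x=x_1\cdots x_n$, let $y^i$ be the subword of $y$ at the positions where $x$ equals $i$, and let
$$
M(x,y)=\prod_i W_i(y^i).
$$
By \eqref{rule}, the probability of $x$ given $y$ is $M(x,y)/W(y)$. In particular, $\sum_xM(x,y)=W(y)$.

To obtain a joint distribution we proceed as in the urn model of \cite{H2016}. The whole sequence of types is drawn from some law $\pi$, and the outcomes are then generated by \eqref{rule}. I call $\pi$ a \emph{completion} of the logic. Writing $\pi(y)$ for the probability that the types begin with $y$, we have
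\begin{equation}\label{joint}
\PP[\bX_n=x,\bY_n=y]=Q(y)M(x,y),\qquad\text{where } Q(y)=\frac{\pi(y)}{W(y)} .
\end{equation}
A completion is \emph{regular} if $\pi(y)>0$ for every word $y$.

\section{The Problem of Exchangeability}\label{problem}

Is there a regular completion under which $X_1,X_2,\dots$ is exchangeable? Without regularity the question would be trivial, since one could let all trials have the same type.

Earlier work on analogy and exchangeability concerns the complete description of a trial. The systems of Skyrms \cite{Skyrms} and Maher \cite{Maher} make that description exchangeable and place the analogy in the prior. For urn schemes with a fixed replacement matrix, Sariev and Savov \cite{SS} have determined when the sequence of colors is exchangeable. Up to normalization, the matrix must be block diagonal, with identical rows in each block. If the colors are the pairs $(X_n,Y_n)$, this leaves no room for an urn that follows \eqref{rule} with $0<\beta,\gamma<1$. Our problem is different because only one coordinate of the pair has to be exchangeable. I know of no previous treatment of it.

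One more definition is needed. A \emph{refinement} of the logic splits each outcome $i$ into one or more (finitely many) outcomes, and divides each weight $\alpha_{is}$ among them in positive parts. The analogy matrix stays the same. Since \eqref{rule} is additive, merging the new outcomes returns the original logic. Refinement does not change $W$. I call a completion \emph{stably exchangeable} if the outcomes are exchangeable in every refinement. This asks that a judgement of exchangeability not depend on how much detail about outcomes is recorded.

\section{Exchangeable Completions}\label{char}

We first need to know that the law of the outcomes carries enough information about the law of the types. Let $\tau_k$ interchange the entries $k$ and $k+1$ of a sequence. Say that a logic is \emph{separating at length $n$} if a real function $D$ on words of length $n$ must be zero whenever either of the following holds:
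\begin{itemize}
\item[(S1)] $\sum_yD(y)M(x,y)=0$ for all $x$;
\item[(S2)] for some $k<n$ we have $D\circ\tau_k=-D$, and $\sum_yD(y)M(x,y)=0$ for all $x$ with $x_k\ne x_{k+1}$.
\end{itemize}

\begin{lemma}\label{sep}
For each $n$, every logic has a refinement that is separating at length $n$. If the matrix $(\alpha_{is})$ has rank $m$, then for all but countably many $\lambda>0$ the logic with prior weights $\lambda\alpha_{is}$ is itself separating at every length.
\end{lemma}

\begin{proof}
Split off from outcome $1$ the $nm$ outcomes $(k,t)$, with $k\le n$ and $t\le m$. Give $(k,t)$ the weight $\varepsilon(1+\delta_{ts})$ for type $s$, where $\varepsilon>0$ is small enough for the remainder to keep positive weights. If $x_k=(k,t_k)$ for every $k$, no outcome is repeated, and
$$
M(x,y)=\prod_k\varepsilon(1+\delta_{t_ky_k}).
$$
These numbers form the $n$th tensor power of an invertible $m\times m$ matrix. So both (S1) and (S2) imply $D=0$.

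For the second claim, fix $n$ and $k$. Each of (S1) and (S2) is a linear system whose coefficients are polynomials in $\lambda$ of degree at most $n$. In (S2) the unknown ranges over the functions with $D\circ\tau_k=-D$. The coefficient of $\lambda^n$ in $M(x,y)$ is $\prod_l\alpha_{x_ly_l}$, and this matrix is injective because $(\alpha_{is})$ is. If $D\circ\tau_k=-D$, the image of $D$ under it also changes sign under $\tau_k$, and so vanishes automatically where $x_k=x_{k+1}$. Thus the leading coefficients of both systems have full column rank. Some maximal minor of each system is therefore a nonzero polynomial in $\lambda$. This excludes finitely many $\lambda$ for each $n$ and $k$.
\end{proof}

For two types, the rank condition says only that the types have different initial predictions.

Under any completion, the conditional probability of $X_{n+1}=i$ given the past is at least a constant times $1/(n+1)$. By the conditional Borel--Cantelli lemma, every outcome almost surely occurs infinitely often. So we can define the \emph{tape} $T^i$ of outcome $i$ as the infinite sequence of the types of those trials on which $i$ occurs.\footnote{The tapes resemble the successor sequences used in the theory of Markov exchangeability \cite{Zabell}.} The outcomes and the tapes together determine the types, since $Y_n$ is the first unused entry on the tape of $X_n$.

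\begin{theorem}\label{main}
For a completion $\pi$ the following are equivalent.
\begin{itemize}
\item[(a)] $\pi$ is stably exchangeable.
\item[(b)] There is a function $g$ such that $\pi(y)=W(y)\,g(N(y))$ for all words $y$.
\item[(c)] There is a random probability vector $Z$ such that, given $Z$ and the tapes, the outcomes are independent with common distribution $Z$.
\end{itemize}
If the logic is separating at every length, these conditions hold as soon as $X_1,X_2,\dots$ is exchangeable.
\end{theorem}

\begin{proof}
Interchanging two consecutive trials with different outcomes changes none of the subwords $y^i$. Hence
\begin{equation}\label{swap}
M(\tau_kx,\tau_ky)=M(x,y)\qquad\text{if }x_k\ne x_{k+1}.
\end{equation}
For such $x$, equations \eqref{joint} and \eqref{swap} give
$$
\PP[\bX_n=x]-\PP[\bX_n=\tau_kx]=\sum_y\bigl(Q(y)-Q(\tau_ky)\bigr)M(x,y).
$$
If the outcomes are exchangeable in a refinement that is separating at length $n$, then (S2) yields $Q=Q\circ\tau_k$ on words of length $n$, for all $k<n$. So $Q(y)$ depends only on $N(y)$. This proves the last assertion and, with Lemma \ref{sep}, that (a) implies (b).

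Assume (b). Consider the map that interchanges trials $k$ and $k+1$ if their outcomes differ, and does nothing otherwise. It preserves $\PP$ by \eqref{joint} and \eqref{swap}. It fixes the tapes and applies $\tau_k$ to the outcomes. The outcomes are therefore exchangeable conditionally on the tapes. Now de Finetti's theorem \cite{deF} gives (c), with $Z$ the vector of limiting relative frequencies. Condition (b) is unaffected by refinement, so the same argument gives (a).

Finally, assume (c). Then
$$
\PP[\bX_n=x,\bY_n=y]=\EE\Bigl[\prod_i Z_i^{|y^i|}\,\mathbf 1\{T^i\text{ begins with }y^i\}\Bigr],
$$
where $|y^i|$ is the length of $y^i$. This depends only on the subwords $y^i$. Choosing any $x$ with $x_k\ne x_{k+1}$, we obtain $Q(y)=Q(\tau_ky)$ from \eqref{joint} and \eqref{swap}. This is (b).
\end{proof}

Condition (c) explains the proviso $k\ne i,j$ in generalized partial exchangeability. Outcomes may be permuted freely as long as each of them reads its own tape in the same order. For distinct $i,j,k$, replacing $i,k,j$ by $j,k,i$ on the types $s,t,s$ disturbs no tape. If $k=j\ne i$, the same replacement changes the tape of $j$ from $ts$ to $st$.

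\section{A Representation by Chances}\label{rep}

Theorem \ref{main} does not say that a positive function $g$ exists. We now construct a family of them. Take a nonzero vector $c\in[0,\infty)^m$, and let $z(u)$ solve the competitive Lotka--Volterra system
\begin{equation}\label{lv}
z_t'=-z_t\sum_s\beta_{st}z_s,\qquad z(0)=c .
\end{equation}
A coordinate that starts at zero stays there, and one that starts positive stays positive. Write $|z|=\sum_tz_t$. Since $z_t'\le-z_t^2$ and $|z|'\ge-b|z|^2$, the solution exists for all $u\ge0$ and satisfies
\begin{equation}\label{bounds}
z_t(u)\le\min(c_t,1/u),\qquad |z(u)|\ge\frac{|c|}{1+b|c|u}.
\end{equation}
Define
$$
\psi_i(u)=\int_0^u\sum_s\alpha_{is}z_s(v)\,dv,\qquad \psi=\sum_i\psi_i .
$$
By \eqref{bounds}, each $\psi_i(u)$ tends to infinity. With $z^N=\prod_tz_t^{N_t}$, put $g_c(0)=1$ and
\begin{equation}\label{gc}
g_c(N)=\int_0^\infty\frac{u^{n-1}}{(n-1)!}\,z(u)^Ne^{-\psi(u)}\,du,\qquad n=\sum_tN_t\ge1 .
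\end{equation}

\begin{theorem}\label{exist}
For all values of the parameters in \eqref{rule}, the formula $\pi_c(y)=W(y)g_c(N(y))$ defines a stably exchangeable completion. It is regular if all $c_t$ are positive. It can be realized together with positive random variables $\Lambda_1,\dots,\Lambda_d$ in such a way that the pairs $(\Lambda_i,T^i)$ are independent,
$$
\EE\bigl[e^{-u\Lambda_i}\bigr]=e^{-\psi_i(u)},
$$
and, given these pairs, the outcomes are independent with chances $Z_i=\Lambda_i/\sum_j\Lambda_j$.
\end{theorem}

The proof draws on several familiar ideas. Embedding an urn in continuous time goes back to Athreya and Karlin \cite{AK}, and polynomial differential systems are used to analyze urns in \cite{FDP}. For a single type, the construction amounts to the order statistics property of the linear birth process \cite{NR}. I also use Bernstein's theorem \cite[XIII.4]{Feller}: a smooth function $f$ on $[0,\infty)$ with $(-1)^kf^{(k)}\ge0$ for all $k\ge0$ is the Laplace transform of a unique finite measure on $[0,\infty)$.

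\begin{proof}
Fix an outcome $i$. For each word $w$, including the empty one, let
$$
f_w(u)=W_i(w)\,z(u)^{N(w)}e^{-\psi_i(u)} .
$$
By \eqref{lv},
\begin{equation}\label{deriv}
-f_w'=f_w\sum_s a_{is}(N(w))\,z_s=\sum_sf_{ws},
\end{equation}
where $ws$ is $w$ followed by $s$. Iterating \eqref{deriv} shows that $(-1)^kf_w^{(k)}\ge0$ for all $k$. Hence $f_w(u)=\int e^{-u\ell}\mu_w(d\ell)$ for a finite measure $\mu_w$. Since $f_w(u)\to0$ as $u\to\infty$, this measure has no mass at zero. By \eqref{deriv} and uniqueness of Laplace transforms,
$$
\sum_s\mu_{ws}(d\ell)=\ell\,\mu_w(d\ell).
$$
The measure belonging to the empty word has total mass one. So the prescription
$$
\PP[\Lambda_i\in d\ell,\ T^i\text{ begins with }w]=\ell^{-|w|}\mu_w(d\ell)
$$
is consistent. It defines a positive random variable $\Lambda_i$ and an infinite sequence of types $T^i$ with
\begin{equation}\label{source}
\EE\bigl[\Lambda_i^{|w|}e^{-u\Lambda_i}\mathbf 1\{T^i\text{ begins with }w\}\bigr]=W_i(w)\,z(u)^{N(w)}e^{-\psi_i(u)} .
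\end{equation}

Choose these pairs independently for $i=1,\dots,d$. Given all of them, run independent Poisson processes with rates $\Lambda_1,\dots,\Lambda_d$. Let $U_1<U_2<\cdots$ be the merged arrival times, which tend to infinity. Let $X_n$ be the index of the process arriving at $U_n$, and let $Y_n$ be the first unused entry of $T^{X_n}$. Then $T^i$ is the tape of $i$. Given the pairs, the $X_n$ are independent with chances $\Lambda_i/\sum_j\Lambda_j$.

Given the pairs, the first $n$ arrivals have indices $x$ and times $u_1<\dots<u_n$ with density $\prod_i\Lambda_i^{n_i}e^{-u_n\Lambda_i}$. By independence and \eqref{source}, the joint density of $(\bX_n,\bY_n,U_1,\dots,U_n)$ is therefore
\begin{equation}\label{density}
M(x,y)\,z(u_n)^{N(y)}e^{-\psi(u_n)},\qquad 0<u_1<\dots<u_n .
\end{equation}
Integrating out the times gives $\PP[\bX_n=x,\bY_n=y]=M(x,y)g_c(N(y))$. Summing over $x$ shows that the types have law $\pi_c$, so this is the joint distribution \eqref{joint} of the completion $\pi_c$. It is stably exchangeable by Theorem \ref{main}. If all $c_t$ are positive, then so is $g_c$.
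\end{proof}

Dividing the prior weights by $k$ divides $\psi_i$ by $k$, so $\Lambda_i$ is infinitely divisible. The prior on chances thus belongs to the class of normalized random measures with independent increments \cite{RLP}, for which integrals like \eqref{gc} are a standard tool \cite{JLP}.

As an example, take two types with $\beta=1$ and $\gamma=0$, and let $c=(1,1)$. Then $z_1=1/(1+u)$ and $z_2=z_1/(1+\log(1+u))$, which gives
$$
e^{-\psi_i(u)}=(1+u)^{-\alpha_{i1}}\bigl(1+\log(1+u)\bigr)^{-\alpha_{i2}} .
$$
This is the Laplace transform of a gamma variable with random shape $\alpha_{i1}+G_i$, where $G_i$ is itself gamma with shape $\alpha_{i2}$ (both with scale one). So the prior is a mixture of Dirichlet distributions, the device that Skyrms \cite{Skyrms} used to express transient analogy.

When is the prior a single Dirichlet distribution? Call the outcomes \emph{Carnapian} if there are positive constants $A_i$, with sum $A$, such that
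\begin{equation}\label{carnap}
\PP[X_{n+1}=i\mid\bX_n]=\frac{n_i+A_i}{n+A}.
\end{equation}
This is Carnap's basic system \cite{Carnap}. A \emph{weighting} of the analogy matrix is a vector $p$ with
\begin{equation}\label{weight}
\sum_sp_s\beta_{st}=1\quad\text{for all }t .
\end{equation}
The notion comes from Leinster's theory of magnitude.\footnote{See \cite{Leinster}. In his terminology $p$ is a coweighting of $B$, that is, a weighting of its transpose.} A weighting is \emph{positive} if all its entries are.

\begin{theorem}\label{carnapthm}
The regular completions under which the outcomes are Carnapian in every refinement are exactly those of the form
\begin{equation}\label{types}
\PP[Y_{n+1}=s\mid\bY_n]=\frac{p_s\,a_s(N(n))}{n+\sum_tp_t\alpha_t},
\end{equation}
where $p$ is a positive weighting. The parameters in \eqref{carnap} are then $A_i=\sum_sp_s\alpha_{is}$.
\end{theorem}

\begin{proof}
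Let $p$ be a positive weighting. By \eqref{weight}, the probabilities in \eqref{types} sum to one, so they define a regular completion. By \eqref{joint}, they are unchanged if we also condition on $\bX_n$. Multiplying them by \eqref{rule} and summing over $s$ gives
\begin{equation}\label{avg}
\PP[X_{n+1}=i\mid\bX_n,\bY_n]=\frac{n_i+\sum_sp_s\alpha_{is}}{n+\sum_sp_s\alpha_s}.
\end{equation}
This implies \eqref{carnap}, and the calculation applies to every refinement.

Conversely, let $\pi$ be regular with Carnapian outcomes in every refinement. Fix $n\ge2$ and work in the refinement from the proof of Lemma \ref{sep}. There the rows $(\alpha_{is})_s$ contain two copies of a basis, so they span $\mathbb R^m$ even after any one is deleted. Let $A_i$ be the parameters of \eqref{carnap} in this refinement, and put
$$
p_s=A\,Q(s)>0,\qquad G_{st}=A(A+1)\,Q(st).
$$
Computing the laws of $X_1$ and of $(X_1,X_2)$ from both \eqref{joint} and \eqref{carnap}, we find
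$$
\sum_sp_s\alpha_{is}=A_i,\qquad
\sum_{s,t}G_{st}\,\alpha_{is}(\alpha_{jt}+\delta_{ij}\beta_{ts})=A_i(A_j+\delta_{ij}).
$$
For $i\ne j$ this says that $\sum_{s,t}(G_{st}-p_sp_t)\alpha_{is}\alpha_{jt}=0$. Varying first $i\neq j$ and then $j$, the spanning property gives $G_{st}=p_sp_t$. The equations for $i=j$ now reduce to
$$
\sum_s\alpha_{is}\,p_s\Bigl(\sum_tp_t\beta_{ts}-1\Bigr)=0\quad\text{for all }i .
$$
Hence $p$ is a weighting. It does not depend on $n$, because only one multiple of $(Q(s))_s$ can satisfy \eqref{weight}. By the first part of the proof, $\pi$ and the completion \eqref{types} give the same law to the outcomes. By (S1) they agree on words of length $n$, and $n$ was arbitrary.
\end{proof}

Equation \eqref{avg} says that an agent using this completion predicts exactly like Carnap until she is told the type of the next trial. Once she is told, she predicts by \eqref{rule}.

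With two types, a positive weighting exists exactly when $\beta$ and $\gamma$ are both below one, both above one, or both equal to one. In the first two cases it is
\begin{equation}\label{ptwo}
p_1=\frac{1-\gamma}{1-\beta\gamma},\qquad p_2=\frac{1-\beta}{1-\beta\gamma}.
\end{equation}
So whenever each of two types is more relevant to itself than the other type is, the analogical logic is a conditional form of Carnap's basic system.

\section{The Frequencies of Types}\label{freq}

The analogy parameters express how relevant one type is to another, and they appear to have nothing to do with how common the types are. Stable exchangeability ties the two together.

\begin{theorem}\label{limit}
Let $\pi$ be stably exchangeable. Almost surely on the event that $N(n)/n$ converges to a vector $\rho$ with all entries positive, the numbers $p_s=\rho_s/(B\rho)_s$ form a weighting.
\end{theorem}

\begin{proof}
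Call the event $E$, and on it put $\kappa_t=\sum_sp_s\beta_{st}$. Since $\sum_t\rho_t\kappa_t=1$, it is enough to show that all $\kappa_t$ are equal. So fix $s\ne t$ and let $F=E\cap\{\kappa_t>\kappa_s\}$. We show that $\PP[F]=0$.

For $j<k$, let $L_{jk}$ be the factor by which $W(\bY_k)$ is multiplied when $Y_j$ and $Y_k$ are interchanged. Longer initial segments are multiplied by the same factor. The interchange leaves $F$ invariant, so Theorem \ref{main}(b) gives
\begin{equation}\label{change}
\EE\bigl[\mathbf 1_F\,\mathbf 1\{Y_j=s,Y_k=t\}\,L_{jk}\bigr]=\PP[F,\ Y_j=t,\ Y_k=s].
\end{equation}
Write $e_s$ for the $s$th unit vector. When $Y_j=s$ and $Y_k=t$,
$$
L_{jk}=\frac{a_t(N(j-1))}{a_s(N(j-1))}\cdot\frac{a_s(N(k-1)+e_t-e_s)}{a_t(N(k-1))}
\prod_{j<l<k}\Bigl(1+\frac{\beta_{Y_lt}-\beta_{Y_ls}}{a_{Y_l}(N(l-1))}\Bigr).
$$
Fix a point of $E$ and let $n\to\infty$. The following estimates are uniform for $n<j<k\le4n$. We have $a_r(N(l))/l\to(B\rho)_r>0$ for every type $r$, so the product of the first two factors tends to one. By partial summation, the sum of $1/l$ over those $l\in(j,k)$ with $Y_l=r$ is $\rho_r\log(k/j)+o(1)$. Therefore
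$$
\log L_{jk}=(\kappa_t-\kappa_s)\log(k/j)+o(1).
$$
Now average \eqref{change} over $n<j\le2n$ and $3n<k\le4n$, where $k/j\ge3/2$. Fatou's lemma on the left and bounded convergence on the right give
$$
\EE\bigl[\mathbf 1_F\,\rho_s\rho_t\,(3/2)^{\kappa_t-\kappa_s}\bigr]\le\EE[\mathbf 1_F\,\rho_s\rho_t].
$$
Hence $\PP[F]=0$.
\end{proof}

Thus all types can have positive limiting frequencies only if $B$ has a positive weighting. This is the same condition as in Theorem \ref{carnapthm}. The limit $\rho$ is then a fixed point of the matrix $(p_s\beta_{st})$, whose columns sum to one. If $B$ is invertible and has positive entries, $\rho$ is uniquely determined by $B$.

Suppose that $B$ is symmetric with positive entries. Then the fixed point is $\rho=p/\sum_sp_s$. If $B$ is also positive semidefinite, $\rho$ minimizes the expected analogy $\sum_{s,t}\rho_s\beta_{st}\rho_t$ between two independently sampled types, because all entries of $B\rho$ are equal. It is therefore a distribution of maximum diversity in the sense of Leinster and Meckes \cite{LM}.

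Theorem \ref{limit} assumes that the frequencies converge. For two types that influence each other, we can prove that they do, except when $\beta=\gamma=1$. If $(1-\beta)(1-\gamma)>0$, define $\rho^*\in(0,1)$ by
$$
\frac{\rho^*}{1-\rho^*}=\frac{\beta(1-\gamma)}{\gamma(1-\beta)}
$$
and let $S=\{0,\rho^*,1\}$. Otherwise let $S=\{0,1\}$.

\begin{theorem}\label{two}
Let $m=2$, and let $\beta$ and $\gamma$ be positive and not both equal to one. Under every stably exchangeable completion, $R_n=N_1(n)/n$ converges almost surely to a point of $S$. If $\beta,\gamma<1$, the limit is $\rho^*$ almost surely on the event that both types occur.
\end{theorem}

The proof compares an arbitrary stably exchangeable completion with those of Theorem \ref{exist}. The method of comparison is the one used by Gnedin and Pitman for weighted Pascal triangles \cite[Lemmas 7 and 9]{GP}.

\begin{proof}
\emph{Step 1: the explicit completions.} For $q\in[0,1]$, write $\pi_q$ for $\pi_c$ with $c=(q,1-q)$. By \eqref{bounds}, the integrand in \eqref{gc} is at most $\min(1,1/u)(1+bu)^{-\eta}$, where $\eta=\min_s\alpha_s/b>0$. So $\pi_q(y)$ is continuous in $q$ by dominated convergence.

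By \eqref{lv}, the share $v=z_1/|z|$ satisfies
$$
v'=|z|\,v(1-v)\bigl[(1-\gamma)(1-v)-(1-\beta)v\bigr],\qquad v(0)=q .
$$
Since $\int_0^\infty|z|\,du=\infty$, a change of time removes the factor $|z|$. Hence $v$ converges to an equilibrium $v_\infty$, which is nondecreasing in $q$. The equilibria are $0$, $1$ and, when $(1-\beta)(1-\gamma)>0$, the point $v^*=p_1/(p_1+p_2)$ given by \eqref{ptwo}. If $\beta,\gamma<1$, then $v_\infty=v^*$ for all $0<q<1$.

Summing \eqref{density} over the outcomes, we find
$$
\PP[Y_{n+1}=1\mid\bY_n,U_1,\dots,U_{n+1}]=\frac{va_1}{va_1+(1-v)a_2},
$$
where $v=v(U_{n+1})\to v_\infty$ and $a_s=a_s(N(n))$. By the strong law for bounded martingale differences, $R_n$ almost surely differs by $o(1)$ from the average of the first $n$ of these probabilities. Since $\beta,\gamma>0$, the ratio $a_1/a_2$ is bounded away from zero and infinity. So if $v_\infty$ is $0$ or $1$, then $R_n\to v_\infty$.

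If $v_\infty=v^*$, then by \eqref{weight} the displayed probability is $\varphi(R_n)+o(1)$, where
$$
\varphi(\theta)=p_1\bigl(\theta+\beta(1-\theta)\bigr).
$$
Both $\varphi(0)=\beta p_1=1-p_2$ and $\varphi(1)=p_1=1-\gamma p_2$ lie in $(0,1)$. So the slope $\sigma$ of $\varphi$ satisfies $|\sigma|<1$. Its fixed point has odds $\beta p_1/(\gamma p_2)$ and hence equals $\rho^*$. We obtain
$$
R_n-\rho^*=\frac\sigma n\sum_{k=1}^{n-1}(R_k-\rho^*)+o(1).
$$
Thus $\limsup|R_n-\rho^*|\le|\sigma|\limsup|R_n-\rho^*|$, and $R_n\to\rho^*$.

In all cases, $R_n$ converges $\pi_q$-almost surely to a constant $r(q)\in S$. The function $r$ is nondecreasing, with $r(0)=0$ and $r(1)=1$.

\emph{Step 2: comparison.} Consider an event $C=\{N_1(k)\ge j\}$. For $n\ge k$ and $0\le l\le n$, let $h_n(l)$ be the probability of $C$ when a word of length $n$ with $l$ ones is drawn with probability proportional to $W$. The function $h_k$ is nondecreasing. Conditioning on the last letter shows that $h_{n+1}(l)$ is a weighted average of $h_n(l-1)$ and $h_n(l)$, with a single term when $l=0$ or $l=n+1$. By induction, every $h_n$ is nondecreasing.

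Let $\mathcal T_n$ be the $\sigma$-field generated by $N(n),N(n+1),\dots$, and let $\mathcal T=\bigcap_n\mathcal T_n$. Under any stably exchangeable completion, Theorem \ref{main}(b) implies that the conditional law of $\bY_n$ given $\mathcal T_n$ is proportional to $W$ on the words with counts $N(n)$. Hence, by reverse martingale convergence,
\begin{equation}\label{reverse}
h_n(N_1(n))=\PP[C\mid\mathcal T_n]\longrightarrow\PP[C\mid\mathcal T]\quad\text{almost surely}.
\end{equation}
Taking expectations under $\pi_q$ and using monotonicity, we get for every $l$
$$
h_n(l)-\pi_q[N_1(n)<l]\ \le\ \pi_q(C)\ \le\ h_n(l)+\pi_q[N_1(n)>l].
$$
Now let $\PP$ come from the given completion. Apply these inequalities to the observed values $l=N_1(n)$, along any subsequence on which $R_n$ converges. By Step 1 and \eqref{reverse}, the following holds almost surely, for every limit point $\theta$ of $R_n$ and every $q$:
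\begin{equation}\label{squeeze}
\PP[C\mid\mathcal T]\ge\pi_q(C)\ \text{ if }r(q)<\theta,\qquad
\PP[C\mid\mathcal T]\le\pi_q(C)\ \text{ if }r(q)>\theta .
\end{equation}

\emph{Step 3: convergence.} Let $I$ be a component of $(0,1)\setminus S$, and let $E\in\mathcal T$ be the event that $R_n$ has a limit point in $I$. The sets $\{q:r(q)\le\inf I\}$ and $\{q:r(q)\ge\sup I\}$ are nonempty intervals that partition $[0,1]$. Let $q_0$ be their common endpoint. By \eqref{squeeze} and continuity in $q$, we have $\PP[C\mid\mathcal T]=\pi_{q_0}(C)$ almost surely on $E$, for each event $C$ of Step 2.

Suppose that $\PP[E]>0$. Then each $N(k)$ has the same distribution under $\PP[\,\cdot\mid E]$ as under $\pi_{q_0}$. Since $E\in\mathcal T_k$, the conditional laws of $\bY_k$ given $N(k)$ agree as well. So, given $E$, the types have law $\pi_{q_0}$. This is impossible, because $\pi_{q_0}(E)=0$ by Step 1. Hence all limit points of $R_n$ almost surely lie in the finite set $S$. As $R_{n+1}-R_n\to0$, the sequence converges.

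Finally, let $\beta,\gamma<1$. Then $r(q)<1$ for all $q<1$. On the event $\{R_n\to1\}$, which lies in $\mathcal T$, we get $\PP[C\mid\mathcal T]\ge\pi_1(C)$ from \eqref{squeeze} and continuity. For $C=\{N_1(k)\ge k\}$ we have $\pi_1(C)=1$. So on this event all trials almost surely have type $1$. Interchanging the roles of the types deals with $\{R_n\to0\}$.
\end{proof}

For example, let $\beta=1/2$ and $\gamma=1/3$. An agent with a stably exchangeable completion who has seen each type once must be certain that two thirds of all trials will be of type $1$, whatever her prior weights. If instead $0<\beta<1<\gamma$, so that type $1$ is the more trusted source for both predictions, she must be certain that one of the types will have frequency zero.

\section{Conclusion}

Permanent analogy in Huttegger's sense is compatible with exchangeable outcomes. For all values of its parameters, his rule is the conditional prediction of an agent who regards outcomes as independent trials with unknown chances, and who thinks that each outcome supplies types from its own tape. All dependence on order is located in the tapes. When the analogy matrix has a positive weighting, her prior on the chances can be Carnap's.

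Holding both sets of beliefs has consequences. If exchangeability is to survive refinement of the outcomes, the law of the types must have the form given in Theorem \ref{main}, and their frequencies are constrained by the analogy parameters. This may be acceptable when types are observed along with outcomes. An experimenter who assigns types in proportions of her own choosing will in general have to give up stable exchangeability if she keeps the analogical rule.

\begin{thebibliography}{99}

\bibitem{AK} K.~B. Athreya \& S. Karlin (1968): \emph{Embedding of Urn Schemes into Continuous Time Markov Branching Processes and Related Limit Theorems}. Annals of Mathematical Statistics 39, pp. 1801--1817.

\bibitem{Carnap} R. Carnap (1980): \emph{A Basic System of Inductive Logic, Part 2}. In R.~C. Jeffrey, editor: Studies in Inductive Logic and Probability II, University of California Press, pp. 7--155.

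\bibitem{Feller} W. Feller (1971): \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley.

\bibitem{deF} B. de Finetti (1937): \emph{La pr\'evision: ses lois logiques, ses sources subjectives}. Annales de l'Institut Henri Poincar\'e 7, pp. 1--68.

\bibitem{FDP} P. Flajolet, P. Dumas \& V. Puyhaubert (2006): \emph{Some Exactly Solvable Models of Urn Process Theory}. DMTCS Proceedings AG, pp. 59--118.

\bibitem{GP} A. Gnedin \& J. Pitman (2006): \emph{Exchangeable Gibbs Partitions and Stirling Triangles}. Journal of Mathematical Sciences 138, pp. 5674--5685. arXiv:math/0412494.

\bibitem{H2016} S.~M. Huttegger (2016): \emph{The Problem of Analogical Inference in Inductive Logic}. arXiv:1606.07513.

\bibitem{H2019} S.~M. Huttegger (2019): \emph{Analogical Predictive Probabilities}. Mind 128, pp. 1--37.

\bibitem{JLP} L.~F. James, A. Lijoi \& I. Pr\"unster (2009): \emph{Posterior Analysis for Normalized Random Measures with Independent Increments}. Scandinavian Journal of Statistics 36, pp. 76--97.

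\bibitem{Leinster} T. Leinster (2013): \emph{The Magnitude of Metric Spaces}. Documenta Mathematica 18, pp. 857--905.

\bibitem{LM} T. Leinster \& M.~W. Meckes (2016): \emph{Maximizing Diversity in Biology and Beyond}. Entropy 18, article 88. arXiv:1512.06314.

\bibitem{Maher} P. Maher (2000): \emph{Probabilities for Two Properties}. Erkenntnis 52, pp. 63--91.

\bibitem{NR} M.~F. Neuts \& S.~I. Resnick (1971): \emph{On the Times of Births in a Linear Birthprocess}. Journal of the Australian Mathematical Society 12, pp. 473--475.

\bibitem{RLP} E. Regazzini, A. Lijoi \& I. Pr\"unster (2003): \emph{Distributional Results for Means of Normalized Random Measures with Independent Increments}. Annals of Statistics 31, pp. 560--585.

\bibitem{SS} H. Sariev \& M. Savov (2024): \emph{Characterization of Exchangeable Measure-Valued P\'olya Urn Sequences}. Electronic Journal of Probability 29. arXiv:2305.10083.

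\bibitem{Skyrms} B. Skyrms (1993): \emph{Analogy by Similarity in Hyper-Carnapian Inductive Logic}. In J. Earman et al., editors: Philosophical Problems of the Internal and External Worlds, University of Pittsburgh Press, pp. 273--283.

\bibitem{Zabell} S.~L. Zabell (1995): \emph{Characterizing Markov Exchangeable Sequences}. Journal of Theoretical Probability 8, pp. 175--178.

\end{thebibliography}
\end{document}
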